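\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\sd}{\operatorname{sd}}

\title{\bf Spectral Concentration Inequalities with Local Size Biased Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random vector in $[0,1]^k$ that can be size biased in direction $i$ by changing only the coordinates in a fixed set $N_i$. Suppose that some matrix of operator norm at most $\lambda$ has $(i,j)$ entry $1$ for $j\in N_i$ and entries of modulus at most $\delta\le1$ elsewhere, and that $k\delta^p\le\lambda$ for a fixed $p\ge2$. We show that every unit linear functional deviates from its mean by $t$ with probability at most $3\exp(-c_p\delta^{-1}\log^2(1+t\sqrt{\delta/\lambda}))$. For large $\lambda$ and small $\delta$ this exponent is optimal up to constants, for $t$ up to order $\min\{\lambda\delta^{-1/2},\lambda^{1/2}\delta^{-p/2}\}$. We also prove a Bernstein inequality with variance factor of order $\sqrt d$ when the $N_i$ are the closed neighborhoods of a triangle-free graph of maximum degree $d$. The results are applied to random regular dependency graphs and to experiments with interference.
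\end{abstract}

\section{Introduction}

This paper asks how much concentration follows from knowing which coordinates a size biased coupling has to change. Let $\W=(W_1,\dots,W_k)$ have nonnegative coordinates with means $\mu_i\in(0,\infty)$. As in Goldstein and Rinott \cite{GR}, a vector $\W^i$ has the $\W$ size biased distribution in direction $i$ when
\begin{equation}\label{sb}
\E[W_if(\W)]=\mu_i\E[f(\W^i)]
\end{equation}
for every bounded measurable $f$. Ghosh and Goldstein \cite{GG} showed that a bounded size biased coupling implies concentration, and their bounds were strengthened in \cite{AB} and \cite{CGJ}. Ghosh and I\c{s}lak \cite{GI} gave a multivariate version. Their first application is to local dependence, where $\W^i$ differs from $\W$ only on a set $N_i$ of at most $b$ coordinates. For coordinates that are fair coins, their bound has a variance factor of order $\sqrt{bk}$.

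For dependency graphs, the standard dimension free result is due to Janson \cite{J}. He splits the coordinates into independent families and obtains Hoeffding's inequality with the variance factor multiplied by the fractional chromatic number $\chi^*$. See \cite{PRW} and \cite{LRZ} for developments of this method, and \cite{SSV} for a recent approach through product moments. For a typical $d$-regular graph, $\chi^*$ has order $d/\log d$. The variance, however, is controlled by the theta function of Lov\'asz \cite{L}, which has order $\sqrt d$. It is natural to ask whether there are Gaussian tails on this smaller scale, how far they extend, and what replaces them afterwards.

Our main theorem answers these questions for bounded coordinates, in terms of a matrix that equals $1$ on the neighborhoods and is small elsewhere. Under a sparsity condition, the tail bound is Gaussian with the norm of this matrix as variance factor, and then becomes log-normal. Both regimes are attained. For a random $d$-regular graph with $d$ fixed and $k$ large, the sum of the coordinates has Gaussian tails with variance factor $k\sqrt d$ up to deviations $kd^{-1/4}$. A second theorem gives the same factor on every triangle-free graph of maximum degree $d$, up to deviations of order $kd^{-1/2}$.

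Section \ref{main} states the inequalities, compares them with earlier ones and describes when local couplings exist. Section \ref{proofs} contains the proofs. In Section \ref{apps} we treat random regular graphs and randomized experiments on networks.

\section{Main results}\label{main}

We write $\bmu=(\mu_1,\dots,\mu_k)$, and $\succeq$ is the coordinatewise order. The $\ell^2$ and $\ell^\infty$ norms of a vector are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, the operator norm of a matrix is $\|\cdot\|$, and $J$ is the all ones matrix. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless they carry a subscript.

\begin{definition}
Let $i\in N_i\subset\{1,\dots,k\}$ for each $i$. A random vector $\W$ in $[0,1]^k$ with positive means has \emph{local size biased couplings} on $(N_i)$ if, for every $i$, there is a coupling of $\W$ and $\W^i$ with $W^i_j=W_j$ for all $j\notin N_i$. For a graph $G$, we take $N_i$ to consist of $i$ and its neighbors.
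\end{definition}

A real $k\times k$ matrix $M$ will be called \emph{$(\lambda,\delta)$-admissible} if
$$M_{ij}=1\ \text{ for } j\in N_i,\qquad |M_{ij}|\le\delta\ \text{ for } j\notin N_i,\qquad \|M\|\le\lambda .$$
Neither $M$ nor the relation $j\in N_i$ has to be symmetric. Put
$$\Phi(t)=\frac1\delta\log^2\left(1+t\sqrt{\delta/\lambda}\right),\qquad t\ge0.$$

\begin{theorem}\label{spectral}
Let $\W$ have local size biased couplings on $(N_i)$. Assume that a $(\lambda,\delta)$-admissible matrix exists, where $0<\delta\le1$ and $k\delta^p\le\lambda$ for some $p\ge2$. Then for every unit vector $\bt$ and every $t\ge0$,
\begin{equation}\label{tail}
\PP\big(|\bt\cdot(\W-\bmu)|\ge t\big)\le3\exp(-c_p\Phi(t)).
\end{equation}
In particular, for $\mathbf t\succeq\mathbf 0$, each of the events $\W-\bmu\succeq\mathbf t$ and $\bmu-\W\succeq\mathbf t$ has probability at most $3\exp(-c_p\Phi(\|\mathbf t\|_2))$.
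\end{theorem}

For $t\le\sqrt{\lambda/\delta}$ the exponent $\Phi(t)$ has order $t^2/\lambda$. Its slow growth beyond that point is not an artifact of the proof, even under the following stronger hypothesis. A graph $G$ is a \emph{strong dependency graph} for a vector if the coordinates in any two disjoint vertex sets with no edge between them form independent families.

\begin{theorem}\label{sharp}
There are $c,C>0$ with the following property. Let $p\ge2$, $\lambda\ge C$, $0<\delta\le c$ and
\begin{equation}\label{range}
0\le t\le c\min\{\lambda\delta^{-1/2},\ \lambda^{1/2}\delta^{-p/2}\}.
\end{equation}
Then there is a graph $G$ on $k\le\lambda\delta^{-p}$ vertices with a $(\lambda,\delta)$-admissible matrix, and a vector $\W$ of Bernoulli$(1/2)$ variables with strong dependency graph $G$, such that
$$\PP\Big(k^{-1/2}\sum_i(W_i-\mu_i)\ge t\Big)\ge\exp(-C-C\Phi(t)).$$
\end{theorem}

The two limits in (\ref{range}) are natural. Deviations above $\sqrt k$ are impossible. Also $|N_i|\le\lambda^2$, so Janson's exponent is at least $2t^2/\lambda^2$, and it overtakes $\Phi(t)$ within a factor of order $\log\lambda$ of $t=\lambda\delta^{-1/2}$.

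The next result needs no global information on the graph.

\begin{theorem}\label{local}
Let $\W$ have local size biased couplings on a graph $G$. Assume that each $N_i$ has at most $b$ vertices and induces an $r$-colorable subgraph. Put $\nu=\max_i\mu_i(1-\mu_i)$ and $v=\nu\sqrt{rb}$. Then
\begin{equation}\label{mgf}
\log\E e^{\bt\cdot(\W-\bmu)}\le v\|\bt\|_2^2\qquad\text{whenever}\quad\|\bt\|_\infty\le\frac1{8b}.
\end{equation}
If $v>0$ and $\mathbf t\succeq\mathbf 0$, each of the events $\W-\bmu\succeq\mathbf t$ and $\bmu-\W\succeq\mathbf t$ has probability at most
$$\exp\Big(-\sum_i\min\Big\{\frac{t_i^2}{4v},\frac{t_i}{16b}\Big\}\Big).$$
\end{theorem}

Taking all coordinates of $\bt$ equal gives univariate bounds.

\begin{corollary}\label{sums}
Let $\W$ have local size biased couplings on a graph $G$ of maximum degree $d\ge1$. Put $T=\sum_i(W_i-\mu_i)$ and let $t\ge0$.
\begin{itemize}
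\item[i.] Suppose that $G$ is regular, and let $\Lambda$ be the norm of its adjacency matrix on the vectors with zero sum. If $2(d+1)^2\le k(\Lambda+1)$, then
$$\PP(|T|\ge t)\le3\exp\left(-\frac{ck}{d}\log^2\Big(1+\frac tk\sqrt{\frac{d+1}{\Lambda+1}}\Big)\right).$$
\item[ii.] If $G$ is triangle-free, then
$$\PP(|T|\ge t)\le2\exp\left(-\min\Big\{\frac{t^2}{k\sqrt{2(d+1)}},\ \frac{t}{16(d+1)}\Big\}\right).$$
\end{itemize}
\end{corollary}

For the first part, let $A_{ij}=\mathbf 1(j\in N_i)$ and $\delta_0=(d+1)/k\le1/2$. The matrix $(A-\delta_0J)/(1-\delta_0)$ is $(2\Lambda+2,2\delta_0)$-admissible, and Theorem \ref{spectral} applies with $p=2$. The second part follows from (\ref{mgf}) with $r=2$, $\nu\le1/4$ and Markov's inequality.

\begin{remark}
The variance bound behind Theorem \ref{spectral} is Lov\'asz's argument \cite{L}. With $y_i=\theta_i(W_i-\mu_i)$ we have $\E[y_iy_j]=0$ for $j\notin N_i$, so $\operatorname{Var}(\bt\cdot\W)=\E[\mathbf y\cdot M\mathbf y]\le\lambda\|\bt\|_2^2$. The factor $\sqrt{rb}$ comes from the orthogonality inside neighborhoods that is used to bound the theta function in \cite{AK}. The new content is that these scales persist far into the tail.
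\end{remark}

\begin{remark}
For strong dependency graphs, F\'eray, M\'eliot and Nikeghbali \cite{FMN} bound the $j$th cumulant of $T$ by $2^{j-1}j^{j-2}k(d+1)^{j-1}$. If $\operatorname{Var}T=O(k\sqrt d)$, summing these bounds gives Gaussian tails on the scale $k\sqrt d$ for $t$ up to order $k/d$. Corollary \ref{sums} reaches $kd^{-1/2}$ in part ii, and $kd^{-1/4}$ in part i when $\Lambda=O(\sqrt d)$. It also assumes less about the dependence.
\end{remark}

We close the section with the construction of the couplings. Put $\X=\W-\bmu$. Local size biased couplings exist if and only if
\begin{equation}\label{cond}
\E[X_i\mid X_j,\ j\notin N_i]=0\qquad\text{for every }i.
\end{equation}
Indeed, by (\ref{sb}), condition (\ref{cond}) says that the coordinates outside $N_i$ have the same joint law in $\W^i$ as in $\W$. This is clearly necessary. When it holds, we keep those coordinates and draw the others from their conditional size biased law.

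In particular the couplings exist when each $W_i$ is independent of $(W_j)_{j\notin N_i}$. This covers dependency graphs, and the functions of overlapping sets of independent variables considered in \cite{GI}.

\section{Proofs}\label{proofs}

We first record that, for real $s,y$ and even $q\ge4$,
\begin{equation}\label{elem}
|s^{q-1}-(s-y)^{q-1}|\le q|y|\,\big(|s|\max\{|s|,|s-3y|\}\big)^{q/2-1}+2^q|y|^{q-1}.
\end{equation}
If $|y|\ge|s|$, the last term alone is an upper bound. If $|y|<|s|$, the mean value theorem gives the bound $q|y|\max\{|s|,|s-y|\}^{q-2}$. Moreover
$$\max\{|s|,|s-y|\}^2\le|s|\max\{|s|,|s-3y|\}$$
in that case, because $(1+u)^2\le1+3u$ for $0\le u\le1$.

The next lemma is the main step. As in the local form of Stein's method \cite{Ch}, we compare a linear form with one that does not involve $N_i$. We do so only for the form with the largest $q$th moment. Its maximality then controls every other form that appears.

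\begin{lemma}\label{moment}
Let $\X$ take values in $[-1,1]^k$ and satisfy (\ref{cond}). Let $M$ be $(\lambda,\delta)$-admissible with $\delta\le1/256$. If $q\ge4$ is even and $k(16\delta)^{q-1}\le\lambda$, then every unit vector $\bt$ satisfies
$$\big(\E|\bt\cdot\X|^q\big)^{1/q}\le100\sqrt{\lambda q}\,e^{2\delta q}.$$
\end{lemma}

\begin{proof}
Let $\bt$ maximize the left side on the unit sphere. Call the maximum $\sigma$ and put $S=\bt\cdot\X$. We may assume that
\begin{equation}\label{large}
\gamma:=\lambda/\sigma^2\le10^{-4}/q .
\end{equation}
By maximality and Jensen's inequality,
\begin{equation}\label{max}
\E|\mathbf h\cdot\X|^j\le\sigma^j\|\mathbf h\|_2^j\qquad\text{for all }\mathbf h\in\mathbb R^k,\ 1\le j\le q.
\end{equation}
The Lagrange condition at $\bt$ reads
\begin{equation}\label{lagrange}
\E[X_iS^{q-1}]=\sigma^q\theta_i .
\end{equation}
Since $|X_i|\le1$, it follows that $\|\bt\|_\infty\le1/\sigma$.

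We first show that most neighborhoods carry little of $\bt$. Let $\mathbf u=(\theta_1^2,\dots,\theta_k^2)$ and $\boldsymbol\beta=M\mathbf u$. Then $\|\mathbf u\|_2\le1/\sigma$ and $\|\boldsymbol\beta\|_2\le\lambda/\sigma$, so $\sum_i\theta_i^2|\beta_i|\le\gamma$. By Markov's inequality, the set $\mathcal G=\{i:|\beta_i|\le2\gamma\}$ satisfies
\begin{equation}\label{good}
\sum_{i\in\mathcal G}\theta_i^2\ge\frac12 .
\end{equation}
Admissibility also gives $\omega_i:=\sum_{j\in N_i}\theta_j^2\le|\beta_i|+\delta$ for every $i$.

Define $\mathbf h^i=(M_{ij}\theta_j)_{j\le k}$ and $D_i=\mathbf h^i\cdot\X$. The vector $(D_i)$ is the image under $M$ of $(\theta_jX_j)$, which has length at most $1$. Hence
\begin{equation}\label{D}
\sum_iD_i^2\le\lambda^2\qquad\text{pointwise}.
\end{equation}
Furthermore,
\begin{align*}
\|\mathbf h^i\|_2^2&\le\omega_i+\delta^2\le2\delta+|\beta_i|,\\
\|\bt-3\mathbf h^i\|_2^2&\le4\omega_i+(1+3\delta)^2(1-\omega_i)\le1+10\delta+3|\beta_i| .
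\end{align*}
For $i\in\mathcal G$, the second estimate together with (\ref{large}) and (\ref{max}) yields
\begin{equation}\label{three}
\E\max\{|S|,|S-3D_i|\}^{q-2}\le\sigma^{q-2}\big(1+e^{5\delta q+3\gamma q}\big)\le3\sigma^{q-2}e^{5\delta q}.
\end{equation}
The first estimate gives $4\|\mathbf h^i\|_2^2\le\max\{16\delta,8|\beta_i|\}$. As $8|\beta_i|\le1$ on $\mathcal G$, we get there
\begin{equation}\label{rest}
2^q\E|D_i|^{q-1}\le2\sigma^{q-1}\big(4\|\mathbf h^i\|_2^2\big)^{(q-1)/2}\le2\sigma^{q-1}\big(\sqrt{\lambda/k}+8|\beta_i|\big).
\end{equation}

Now $S-D_i$ involves only coordinates outside $N_i$. Therefore (\ref{cond}) and (\ref{lagrange}) give
$$\sigma^q\theta_i=\E\big[X_i\big(S^{q-1}-(S-D_i)^{q-1}\big)\big].$$
Apply (\ref{elem}), the Cauchy--Schwarz inequality, (\ref{three}) and (\ref{rest}). For $i\in\mathcal G$ this shows that
$$\sigma^q|\theta_i|\le q\big(\E[D_i^2S^{q-2}]\big)^{1/2}\big(3\sigma^{q-2}e^{5\delta q}\big)^{1/2}+2\sigma^{q-1}\big(\sqrt{\lambda/k}+8|\beta_i|\big).$$
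Multiply by $|\theta_i|$ and sum over $\mathcal G$. By (\ref{D}) we have $\sum_i\E[D_i^2S^{q-2}]\le\lambda^2\sigma^{q-2}$. Using (\ref{good}) and Cauchy--Schwarz in $i$, we arrive at
$$\frac{\sigma^q}2\le2q\lambda\sigma^{q-2}e^{5\delta q/2}+\sigma^q\big(2\sqrt\gamma+16\gamma\big).$$
The last term is at most $\sigma^q/4$ by (\ref{large}). Thus $\sigma^2\le8q\lambda e^{5\delta q/2}$, which proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{spectral}.} We claim that, for some $C_p\ge1$, all real $q\ge1$ and all unit $\bt$,
\begin{equation}\label{allq}
\big(\E|\bt\cdot\X|^q\big)^{1/q}\le C_p\sqrt{\lambda q}\,e^{2\delta q}.
\end{equation}
If $\delta>1/256$, this holds because $|\bt\cdot\X|\le\sqrt k\le16^p\sqrt\lambda$. Otherwise take an even $q'$ between $q+2p+1$ and $q+2p+3$. Since $16\delta\le\sqrt\delta$, we have $k(16\delta)^{q'-1}\le k\delta^p\le\lambda$. Lemma \ref{moment} at $q'$ then gives (\ref{allq}).

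Let $t>0$, $x=t\sqrt{\delta/\lambda}$ and $y=x/(e^3C_p)$. For any $L\ge\delta$, Markov's inequality with $q=L/\delta$ gives
$$\PP(|\bt\cdot\X|\ge t)\le\left(\frac{\sqrt L\,e^{2L}}{e^3y}\right)^{L/\delta}.$$
If $y\le1$, take $L=y^2$. The bound is then at most $e^{-y^2/\delta}$, provided that $y^2\ge\delta$. When $y^2<\delta$, the bound $e^{1-y^2/\delta}$ is trivial.

If $y>1$, take $L=1+\frac15\log y$. Since $\sqrt L\le e^{(L-1)/2}$, the base is at most $e^{-1}y^{-1/2}$. The bound is therefore at most $\exp(-(1+\log y)^2/(10\delta))$.

In all cases the probability is at most $3\exp(-\log^2(1+y)/(10\delta))$. By concavity, $\log(1+y)\ge\log(1+x)/(e^3C_p)$, and (\ref{tail}) follows. For the last assertion with $\mathbf t\ne\mathbf0$, take $\bt=\mathbf t/\|\mathbf t\|_2$. \hfill$\square$

\medskip

For Theorem \ref{sharp} we need a vector whose coordinates are all equal to $1$ with large probability. We build it from a hard-core gas of connected sets. The use of hard-core models for extremal problems on dependency graphs goes back to Shearer \cite{Sh}; see also \cite{SS}.

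\begin{lemma}\label{gas}
Let $s\ge2$ be an integer. Let $H$ be a graph on at most $n$ vertices in which any two disjoint sets of $s$ vertices are joined by an edge. Then there is a vector $\boldsymbol\xi$ of uniform random signs, with strong dependency graph $H$, such that
$$\PP(\xi_j=1\text{ for all }j)\ge f^{-3s}e^{-n/f}\qquad\text{for every }f\ge1.$$
\end{lemma}

\begin{proof}
Components of a vertex set are taken in the induced subgraph, and a component is called small if it has fewer than $s$ vertices. Let $\mathcal I$ be the family of sets all of whose components are small. Write $N[I]$ for $I$ together with its neighbors.

Choose $I$ uniformly from $\mathcal I$. Given $I$, put $\xi_j=1$ outside $N[I]$. On $N[I]$, choose the signs uniformly subject to their product over each component of $I$ being $-1$.

For a vertex set $U$ let $\xi^U=\prod_{j\in U}\xi_j$. Call $I$ relevant if $U\cap N[I]$ is a union of components of $I$. Then $\E[\xi^U\mid I]$ vanishes unless $I$ is relevant, and it equals $(-1)^\ell$ if the union has $\ell$ components.

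Suppose that $U$ has a small component $Q$, and let $I$ be relevant. If $Q$ meets $N[I]$, then it contains a component $Q'$ of $I$. Every neighbor of $Q'$ in $U$ lies in $U\cap N[I]\subset I$, hence in $Q'$, and so $Q'=Q$. Thus either $Q\cap N[I]=\emptyset$ or $Q$ is a component of $I$. Since $U\cap N[Q]=Q$, the map $I\mapsto I\cup Q$ is a bijection from the relevant sets of the first kind to those of the second. It reverses the sign, so
\begin{equation}\label{zero}
\E\xi^U=0\qquad\text{whenever $U$ has a small component.}
\end{equation}

In particular each $\xi_j$ is uniform. Now let $V,V'$ be disjoint with no edge between them. One of them, say $V$, has fewer than $s$ vertices. For $\emptyset\ne U\subset V$ and $U'\subset V'$, (\ref{zero}) gives $\E[\xi^U\xi^{U'}]=0=\E\xi^U\,\E\xi^{U'}$. Hence the signs on $V$ are independent of those on $V'$.

Finally, every $I\in\mathcal I$ has fewer than $3s$ vertices. Otherwise its components could be split into two groups with at least $s$ vertices each. It follows that
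$$|\mathcal I|\le\sum_{j\le3s}\binom nj\le f^{3s}(1+1/f)^n\le f^{3s}e^{n/f}.$$
All the signs equal $1$ when $I=\emptyset$, which has probability $1/|\mathcal I|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{sharp}.} We begin with a base graph. Let $n$ be an integer with $f:=\delta n/2\ge64$, and put $s=\lceil8\delta^{-1}\log f\rceil$. Let $B$ be the adjacency matrix of the random graph on $n$ vertices with edge probability $\delta/2$. We use three facts.

First, by the inequalities of Chebyshev and Markov, with probability at least $9/10$ at most $10n/f$ vertices have degree above $2f$.

Second, by \cite[Theorem 1.1]{LLV}, the following holds with probability at least $1-1/n$. If deleting the edges at some set of at most $10n/f$ vertices leaves maximum degree at most $2f$, then the resulting matrix $B'$ satisfies $\|B'-\E B\|\le C\sqrt f$.

Third, two disjoint $s$-sets with no edge between them exist with probability at most $(en/s)^{2s}e^{-\delta s^2/2}\le f^{-2s}$.

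Fix an outcome that is favorable in all three respects, and let $H$ be the subgraph induced on the vertices of degree at most $2f$. It has $n'\in[n/2,n]$ vertices and satisfies the hypothesis of Lemma \ref{gas}. Let $A_H$ be its adjacency matrix with ones added on the diagonal. Then
$$M_H=\frac{A_H-(\delta/2)J}{1-\delta/2}$$
is $(K\sqrt f,\delta)$-admissible for $H$, with an absolute constant $K\ge1$.

Now put $x=t\sqrt{\delta/\lambda}$ and $\bar x=\max\{x,1\}$. Choose $n$ so that $8K\bar x^2\le\sqrt f\le16K\bar x^2$, and let $m=\lfloor\lambda/(K\sqrt f)\rfloor$. For suitable $c$ and $C$, the hypotheses give
$$16K^2\bar x^2\le\lambda\qquad\text{and}\qquad32\bar x^2\delta^{p-1}\le1.$$
In particular $m\ge\lambda/(2K\sqrt f)$.

Form $G$ by replacing each vertex of $H$ by a clique of size $m$ and each edge by a complete bipartite graph. The Kronecker product of $M_H$ with the $m\times m$ all ones matrix is $(\lambda,\delta)$-admissible for $G$. The number $k=n'm$ of vertices satisfies
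$$4t^2\le4\lambda\bar x^2/\delta\le k\le32\lambda\bar x^2/\delta\le\lambda\delta^{-p}.$$
Given uniform signs $\boldsymbol\xi$ with strong dependency graph $H$, put $W_i=(1+\xi_j)/2$ for all $i$ in the clique of $j$. Then $G$ is a strong dependency graph for $\W$, and
$$k^{-1/2}\sum_i(W_i-\mu_i)=\frac{\sqrt m}{2}\cdot\frac1{\sqrt{n'}}\sum_j\xi_j .$$

If $x\ge1$, take $\boldsymbol\xi$ from Lemma \ref{gas}. The last expression equals $\sqrt k/2\ge t$ with probability at least $\exp(-30\delta^{-1}\log^2f)\ge\exp(-C\Phi(t))$.

If $x<1$, take independent signs. We use the standard binomial estimate $\PP(\sum_j\xi_j\ge u\sqrt{n'})\ge e^{-C-Cu^2}$, valid for $0\le u\le\sqrt{n'}$, with $u=2t/\sqrt m$. Here $m\ge\lambda/(32K^2)$, so $u^2\le Ct^2/\lambda\le C\Phi(t)$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{local}.} Fix $\bt$ with $\|\bt\|_\infty\le1/(8b)$. Let $\E_\theta$ be expectation under the measure with density proportional to $e^{\bt\cdot\X}$. In this proof, covariances and standard deviations refer to that measure. Put
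$$Y_i=\sum_{j\in N_i}\theta_jX_j,\qquad y_i=\sd(Y_i),\qquad R_i=1-e^{-(Y_i-\E_\theta Y_i)},\qquad\kappa=e^{1/4}.$$
Since $|Y_i|\le1/8$, we have $|R_i|\le\kappa|Y_i-\E_\theta Y_i|$. By (\ref{cond}) and $W_i^2\le W_i$, we also have $\E[X_i^2\mid X_j,\ j\notin N_i]\le\nu$. Bounding $e^{Y_i}$ above and below gives $\E_\theta X_i^2\le s^2:=\kappa\nu$.

Let $Z$ be a bounded function of the coordinates outside $N_i$. Then (\ref{cond}) gives $\E_\theta[X_ie^{-Y_i}Z]=0$, that is, $\E_\theta[X_iZ]=\E_\theta[X_iR_iZ]$. Take first $Z=1$ and then a centered $Z$. By Cauchy--Schwarz,
\begin{equation}\label{orth}
|\E_\theta X_i|\le\kappa sy_i,\qquad|\operatorname{Cov}(X_i,Z)|\le\kappa y_i\sd(Z).
\end{equation}

Next let $I$ be a set of pairwise nonadjacent vertices, and put
$$T_I=\sum_{j\in I}\theta_jX_j,\qquad\alpha=s\Big(\sum_{j\in I}\theta_j^2\Big)^{1/2},\qquad\beta=\kappa\sum_{j\in I}|\theta_j|y_j .$$
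For $j\in I$, the variable $T_I-\theta_jX_j$ does not involve $N_j$, and its standard deviation is at most $\sd(T_I)+\alpha$. So (\ref{orth}) yields
$$\sd(T_I)^2=\sum_{j\in I}\theta_j\operatorname{Cov}(X_j,T_I)\le\alpha^2+\beta\big(\sd(T_I)+\alpha\big),$$
whence $\sd(T_I)\le\alpha+\beta$. Adding this over the $r$ color classes of $N_i$, we obtain
$$y_i\le s\sqrt r\Big(\sum_{j\in N_i}\theta_j^2\Big)^{1/2}+\kappa\sum_{j\in N_i}|\theta_j|y_j .$$

The matrix $\mathbf 1(j\in N_i)$ is symmetric with row sums at most $b$, so its norm is at most $b$. Taking $\ell^2$ norms in $i$ gives
$$\|\mathbf y\|_2\le s\sqrt{rb}\,\|\bt\|_2+\frac\kappa8\|\mathbf y\|_2 .$$
Let $F(\bt)=\log\E e^{\bt\cdot\X}$. By the first part of (\ref{orth}),
$$\bt\cdot\nabla F(\bt)=\sum_i\theta_i\E_\theta X_i\le\kappa s\|\bt\|_2\|\mathbf y\|_2\le\frac{\kappa^2}{1-\kappa/8}\,v\|\bt\|_2^2\le2v\|\bt\|_2^2 .$$
Integration along the segment from $\mathbf 0$ to $\bt$ proves (\ref{mgf}). The tail bounds follow from Markov's inequality with $\theta_i=\pm\min\{t_i/(2v),1/(8b)\}$. \hfill$\square$

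\section{Two applications}\label{apps}

We apply the results first to the worst case on a random regular graph, and then to an estimator used in experiments on networks.

\subsection{Random regular dependency graphs}

Fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph on $k$ vertices, with $kd$ even. Define
$$\Psi(t)=-\log\sup\PP\Big(\sum_i(W_i-\mu_i)\ge t\Big),$$
where the supremum is over all $\W$ with local size biased couplings on $G$.

\begin{theorem}\label{regular}
With probability tending to $1$ as $k\to\infty$, the following holds for all $0\le t\le k/2$. Writing $z=td^{1/4}/k$,
$$\frac{ck}{d}\log^2(1+z)-2\le\Psi(t)\le C+\frac{Ck}{d}\min\{z^2,\log^2d\}.$$
The same bounds hold if the supremum is restricted to vectors with strong dependency graph $G$.
\end{theorem}

\begin{proof}
By Friedman's theorem \cite{F}, for each fixed $\eta>0$ we have $\Lambda\le2\sqrt{d-1}+\eta$ with probability tending to $1$. So we may assume that $\Lambda\le2\sqrt d$. The lower bound on $\Psi$ then follows from Corollary \ref{sums}.

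For the upper bound we give two vectors with strong dependency graph $G$. Let $s=\lceil8kd^{-1}\log d\rceil$, and fix two disjoint $s$-sets in the configuration model. Pairing the half-edges of the first set takes at least $sd/2$ steps. Until the second set is hit, each step hits it with probability at least $s/k$. So some two disjoint $s$-sets have no edge between them with probability at most
$$(ek/s)^{2s}e^{-s^2d/(2k)}\le d^{-2s}\to0.$$
For fixed $d$, the model is simple with probability bounded away from zero \cite{B}. Hence Lemma \ref{gas} applies to $G$ with probability tending to $1$. Taking $f=d$ and $W_i=(1+\xi_i)/2$ gives $\Psi(t)\le Ckd^{-1}\log^2d$.

It remains to prove $\Psi(t)\le C+Ckz^2/d$. If $t>k/8$, this follows from the previous bound, since then $z^2\ge\sqrt d/64\ge c\log^2d$.

For $t\le k/8$, let $\mathbf g$ be a centered Gaussian vector with unit variances, covariance $1/(2\sqrt d)$ on edges and covariance $0$ otherwise. Its covariance matrix has eigenvalue $\beta=1+\sqrt d/2$ on the constants, and its other eigenvalues lie in $[0,2]$. Put $W_i=(1+\sin g_i)/2$.

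Write $g_i=g_i'+a$, where $a=k^{-1}\sum_ig_i$ has law $N(0,\beta/k)$ and is independent of $\mathbf g'$. Given $a\in[0,\pi/2]$, the sum $\sum_i\sin g_i$ has mean at least $ke^{-1/2}\sin a\ge ka/3$. Its conditional variance is at most $2k$ by the Gaussian Poincar\'e inequality. Let $a_0=6(t+\sqrt k)/k$. By Chebyshev's inequality, the sum is at least $2t$ with conditional probability at least $1/2$ whenever $a_0\le a\le\pi/2$. For large $k$ this interval contains $[a_0,a_0+\sqrt{\beta/k}]$. That event has probability at least $\exp(-C-Ct^2/(k\sqrt d))$, and $t^2/(k\sqrt d)=kz^2/d$.
\end{proof}

Thus $\Psi(t)$ has order $t^2/(k\sqrt d)$ throughout $Ck^{1/2}d^{1/4}\le t\le kd^{-1/4}/2$. Janson's exponent is only of order $t^2\log d/(kd)$. For $kd^{-1/4+\varepsilon}\le t\le k/2$, the order of $\Psi(t)$ is $kd^{-1}\log^2d$, with constants depending on $\varepsilon>0$. Between these ranges the two bounds differ by a factor of at most $C\log^2d$, and we do not determine $\Psi$ there.

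The graph $G$ is triangle-free with probability bounded away from zero \cite{B}. So the first term in part ii of Corollary \ref{sums} has the optimal order, and the second cannot be improved by more than a factor $C\log^2d$.

\subsection{Experiments with interference}

The vertices of a graph $G$ receive independent uniform treatments $\zeta_i\in\{-1,1\}$. The outcome $Y_i\in[0,1]$ of unit $i$ is an arbitrary function of $(\zeta_j)_{j\in N_i}$. Let $Y_i^{\pm}$ be its value when $\zeta_i$ is replaced by $\pm1$. The Horvitz--Thompson estimator and the assignment-conditional average effect of \cite{SAH} are
$$\hat\tau=\frac2k\sum_i\zeta_iY_i\qquad\text{and}\qquad\tau=\frac1k\sum_i(Y_i^+-Y_i^-).$$
We consider networks with independent edges of arbitrary small probabilities. This includes block models, and graphon models conditioned on their latent positions.

\begin{theorem}
Let $k\ge3$, and let $G$ have independent edges with probabilities $P_{ij}\le\rho$, where $0<2\rho\le k^{-\varepsilon}$ for some $\varepsilon>0$. Suppose that all expected degrees are at most $d$, where $d\ge\log k$. With probability at least $1-1/k$, the graph $G$ is such that, for every choice of outcome functions,
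$$\PP(|\hat\tau-\tau|\ge u\mid G)\le3\exp\Big(-\frac{c_\varepsilon ku^2}{\sqrt d}\Big),\qquad0\le u\le\frac{d^{1/4}}{\sqrt{k\rho}}.$$
\end{theorem}

\begin{proof}
The function $f_i=(Y_i^++Y_i^-)/2$ does not depend on $\zeta_i$. Put $W_i=(1+\zeta_if_i)/2$. Then $\mu_i=1/2$ and
$$\hat\tau-\tau=\frac4k\sum_i(W_i-\mu_i).$$
To size bias in direction $i$, keep the other treatments and redraw $\zeta_i$, giving the values $\pm1$ the probabilities $(1\pm f_i)/2$. This changes $W_j$ only for $j\in N_i$, so $\W$ has local size biased couplings on $G$.

Let $M_{ii}=1$ and $M_{ij}=(\mathbf 1(j\in N_i)-P_{ij})/(1-P_{ij})$ for $j\ne i$. The entries above the diagonal are independent, centered and bounded by $1$, and the variances in each row sum to at most $2d$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric matrix with such entries has norm above $C\sqrt d+x$ with probability at most $ke^{-cx^2}$. Hence $M$ is $(C\sqrt d,2\rho)$-admissible with probability at least $1-1/k$.

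Apply Theorem \ref{spectral} with $p=\max\{2,1/\varepsilon\}$ and $t=u\sqrt k/4$. In the stated range $t\le\sqrt{\lambda/\delta}$, so $\Phi(t)\ge ct^2/\lambda$.
\end{proof}

Each treatment affects at most $b=\max_i|N_i|$ of the $W_j$. Finner's inequality \cite{Fi} therefore gives the bound $2\exp(-ku^2/(8b))$ on any graph. When $b$ has order $d$, the theorem improves the resulting error scale from $d^{1/2}k^{-1/2}$ to $d^{1/4}k^{-1/2}$, with no smoothness assumption on the outcomes.

\end{document}
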